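\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Sharp Measurement Bounds for Phase Retrieval with Anchors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ni, Yue, Cheung, and So recover a signal in $\C^n$ from $3n-2$ intensities, provided that its first two entries, the anchors, are not collinear with the origin. We prove that under this assumption no fixed ensemble of fewer vectors suffices, whatever the decoder. For $n\ge3$, excluding one more value of the anchor ratio lowers the minimum to $3n-3$, and no open condition on two entries lowers it further. More generally, every non-empty open condition on $k$ entries requires $3n-k-1$ fixed measurements. For $k\le(n+1)/2$, we attain this bound with a linear-time algorithm, under a condition that holds almost everywhere. We also show that $3n-2$ is the exact threshold at which a generic ensemble recovers all signals outside some complex hypersurface. Finally, we determine how many adaptive distance queries a deterministic algorithm needs to localize arbitrary, possibly coincident, sensors in $\R^d$. Lateration is exactly optimal in every dimension.
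\end{abstract}

\section{Introduction}
\subsection{Phase Retrieval with Anchors}
In phase retrieval, a signal $x\in\C^n$ is observed through the intensity map
\[
\A(x)=\big(|\ell_1(x)|^2,\dots,|\ell_M(x)|^2\big),\qquad \ell_m(x)=\phi_m^Hx,
\]
of an ensemble $\Phi=\{\phi_m\}_{m=1}^M\subset\C^n$. We often specify $\Phi$ by its linear forms $\ell_m$. Write $x\sim y$ if $y=e^{i\theta}x$ for a real $\theta$. Such signals cannot be told apart.

Small ensembles come with an assumption on the signal, which we describe by the set $\G\subseteq\C^n$ of signals that satisfy it. Uniqueness can then be understood in two ways.

\begin{defi}[Separation and Recovery]
The ensemble $\Phi$ \emph{separates} $\G$ if $\A(x)=\A(y)$ implies $x\sim y$ for all $x,y\in\G$. It \emph{recovers} $\G$ if this implication holds for all $x\in\G$ and all $y\in\C^n$.
\end{defi}

Recovery implies separation. All our lower bounds for fixed ensembles are proved for separation, so they apply even to a decoder that is promised $x\in\G$.

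Ni et al.~\cite{NYCS} regard the entries of $x$ as sensors in the plane. They locate the \emph{anchors} $x_1,x_2$ with four measurements. Every other entry is then found by trilateration, from its distances to $0$, $x_1$, and $x_2$. The resulting $3n-2$ vectors recover
\[
\G_0=\{x\in\C^n:\Im(\bar x_1x_2)\ne0\}
\]
in linear time. An adaptive version uses $n+2s-2$ measurements on complex signals with $s$ non-zero entries, and $n+s-1$ on real ones. No matching lower bound is proved in~\cite{NYCS} for complex or sparse signals. One might hope to reduce these counts by using other measurement vectors, by assuming more about the signal, or by adapting more often. We study each possibility.

\subsection{Related Work}
The two extreme assumptions are well understood. For $\G=\C^n$, a generic ensemble of $4n-4$ vectors suffices~\cite{CEHV}, and $4n-O(\log n)$ vectors are necessary~\cite{HMW}. For $n=4$ the minimum is eleven~\cite{Vin,HK}. If an arbitrary null set may be excluded, then $2n$ vectors suffice~\cite{Fin,BCE}. Their necessity was asserted in~\cite{FSC} and has recently been proved by Xu~\cite{Xu}.

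Two earlier lower bounds are closest to ours. Finkelstein~\cite{Fin} proved that recovering \emph{all} signals takes at least $3n-2$ vectors, by perturbing a signal on which $n-1$ measurements vanish. We build on this idea. It does not apply directly to $\G_0$, because the signal it produces may violate the assumption. Gao, Sun, Wang, and Xu~\cite{GSWX} proved that affine phase retrieval in $\C^d$ takes exactly $3d$ measurements. Freezing $k$ entries, one deduces that an assumption on those entries requires $3(n-k)$ vectors. To our knowledge, the best available bound for recovery under an open assumption on $k$ entries was therefore $\max\{2n,3n-3k\}$. For $k=n/2$ this is $2n$, whereas we show that the true value is $5n/2-1$.

On the localization side, lateration graphs are a standard source of universally rigid networks~\cite{ZSY}. Adaptive distance queries have been studied for \emph{distinct} points on a line, where lateration can be beaten~\cite{Dam}; see also~\cite{PP}. The entries of a signal need not be distinct. This links our problem to learning a partition from same-class queries, for which Liu and Mukherjee~\cite{LM} obtained tight bounds.

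\subsection{Our Approach and Main Contributions}
A measurement that vanishes at a signal carries no first-order information there. We therefore look for a signal that satisfies the assumption and annihilates as many measurements as possible. When no further measurement can be annihilated, the remaining ones are constrained by the shape of the excluded set. We obtain four results.

First, every non-empty open condition on $k$ entries requires $3n-k-1$ measurements (Theorem~\ref{thm:lower}). For $k\le(n+1)/2$, a two-stage algorithm attains this count for almost every value of those entries (Theorem~\ref{thm:alg}). For larger $k$, one additional measurement is enough.

Second, we prove a lower bound for assumptions given by the non-vanishing of Hermitian and linear forms, which may involve all entries (Theorem~\ref{thm:herm}). It shows that the ensemble of~\cite{NYCS} is a smallest one for $\G_0$. This optimality is delicate: for $n\ge3$, it is lost when the single ratio $x_2/x_1=i$ is also excluded (Corollary~\ref{cor:main}).

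Third, a generic ensemble recovers all signals outside some complex hypersurface if and only if $M\ge3n-2$ (Theorem~\ref{thm:poly}). This is a further threshold between those at $2n$ and $4n-4$.

Fourth, let $d\le s\le n$. A deterministic algorithm that localizes every configuration of $n$ sensors in $\R^d$ from adaptive distance queries needs $n+ds-\binom{d+1}2$ queries on some configuration with at most $s$ sensors away from the origin. This number also suffices (Theorem~\ref{thm:adaptive}).

\subsection{Organization}
Section~\ref{sec:flats} contains the rigidity tools. Section~\ref{sec:anchors} treats assumptions on $k$ entries, and Section~\ref{sec:algebraic} treats algebraic assumptions. Section~\ref{sec:adaptive} deals with adaptive distance queries. Section~\ref{sec:conclusion} lists what remains open.

We write $(\cdot)^H$ for the conjugate transpose and $e_j$ for the coordinate vectors. A Hermitian form is a function $x\mapsto x^HQx$ with $Q=Q^H$. ``Generic'' means outside a set of Lebesgue measure zero. We use standard facts on the dimensions of semialgebraic sets, their fibers, and their Zariski closures~\cite{BCR}.

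\section{Rigidity and Flats}\label{sec:flats}
\subsection{Rigidity of a Signal}
For $u\in\C^n$, define the real-linear \emph{rigidity map} $R_u:\C^n\to\R^M$ by
\[
(R_uw)_m=\Re\big(\overline{\ell_m(u)}\,\ell_m(w)\big).
\]
Its kernel contains $iu$. We call a non-zero $u$ \emph{singular} if $R_u$ has rank less than $2n-1$. The following lemma is a local form of an argument in~\cite{Fin,BCMN}, known in rigidity theory as averaging~\cite{CW}.

\begin{lem}[Averaging]\label{lem:avg}
If $\Phi$ separates an open set $\G$, then $\G$ contains no singular signal.
\end{lem}
\begin{proof}
Let $0\ne u\in\G$ and $R_uw=0$. For real $t$,
\[
\A(u+tw)-\A(u-tw)=4tR_uw=0.
\]
For small $t>0$ both signals lie in $\G$, so $u+tw\sim u-tw$. Comparing their outer products gives $uw^H+wu^H=0$. Applying this matrix to $u$ shows that $w=cu$ for some $c\in\C$, and then $c+\bar c=0$. Hence $\ker R_u=i\R u$.
\end{proof}

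In particular, if $\G$ is also non-empty, then the forms $\ell_m$ have no common non-zero root $w$. Otherwise both $w$ and $iw$ would lie in the kernel of every $R_u$.

\subsection{Flats and Phase Retrieval}
A \emph{flat} of $\Phi$ is the common kernel of a subset of its forms. The empty subset gives the flat $\C^n$.

\begin{lem}[Flat Bound]\label{lem:flat}
Suppose that $\Phi$ separates an open set $\G$, and that some flat of complex dimension $k\ge1$ meets $\G$. Then $M\ge3n-k-1$.
\end{lem}
\begin{proof}
Since $\G$ is open, the flat contains a non-zero $u\in\G$. At least $n-k$ forms vanish at $u$, and the corresponding components of $R_u$ are zero. Lemma~\ref{lem:avg} gives $2n-1\le M-(n-k)$.
\end{proof}

We also need the theorem of Xu~\cite[Theorem 1.2]{Xu}: for $k\ge2$, the signals recovered by an ensemble of at most $2k-1$ vectors in $\C^k$ form a null set. It extends to separation as follows.

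\begin{lem}[Separation Almost Everywhere]\label{lem:ae}
Let $k\ge2$, and let $Z\subsetneq\C^k$ be a real algebraic set that is invariant under global phase. An ensemble that separates $\C^k\setminus Z$ has at least $2k$ vectors.
\end{lem}
\begin{proof}
All dimensions in this proof are real. We have $\dim Z\le2k-1$, and each non-empty fiber of $\A$ on $Z\setminus\{0\}$ contains a circle. Thus $\dim\A(Z)\le2k-2$. Outside $Z$, each fiber of $\A$ is at most one phase class. Hence
\[
Z'=\{x\notin Z:\A(x)\in\A(Z)\}
\]
has dimension at most $2k-1$. Every signal outside the null set $Z\cup Z'$ is recovered, so Xu's theorem applies.
\end{proof}

\section{Phase Retrieval with $k$ Anchors}\label{sec:anchors}
We now allow any open assumption on the anchors $x_1,\dots,x_k$ and leave the other entries unrestricted.

\subsection{A Lower Bound for Every Ensemble}
\begin{thm}[Lower Bound for $k$ Anchors]\label{thm:lower}
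Let $1\le k\le n$, and let $B\subseteq\C^k$ be non-empty and open. Every ensemble that separates $B\times\C^{n-k}$ has at least $3n-k-1$ vectors.
\end{thm}
\begin{proof}
Put $W=\{0\}\times\C^{n-k}$. The forms of the ensemble have no common non-zero root, so some $n-k$ of them restrict to a basis of the dual of $W$. Their common kernel $U$ is a flat of dimension $k$ with $U\cap W=\{0\}$. The projection onto the first $k$ entries therefore maps $U$ onto $\C^k$. In particular, $U$ meets $B\times\C^{n-k}$, and Lemma~\ref{lem:flat} applies.
\end{proof}

\subsection{A Two-Stage Algorithm That Attains the Bound}
The obvious design measures the anchors by themselves and then spends three measurements on each other entry. For $k\ge2$, Xu's theorem forces $2k$ measurements on the anchors, so this design needs $3n-k$ in total.

To save the last measurement, we let the sensors help to locate the anchors. Assume that $n\ge2k-1$. Pair the anchor $x_j$, $2\le j\le k$, with the sensor $x_{j'}$, where $j'=k+j-1$. With $\omega=e^{2\pi i/5}$, let $\Phi_{n,k}$ consist of the forms
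\begin{equation}\label{eq:ensemble}
\begin{aligned}
&x_1;\\
&x_{j'}+\omega^rx_1+\omega^{-r}x_j &&(2\le j\le k,\ 0\le r\le4);\\
&x_j,\quad x_j-x_1,\quad x_j-ix_1 &&(2k\le j\le n).
\end{aligned}
\end{equation}
Their number is $1+5(k-1)+3(n-2k+1)=3n-k-1$, and each involves at most three entries. The middle line samples the Fourier transform of the sequence $(x_j,x_{j'},x_1)$. We use the classical fact that its intensities determine the autocorrelation of that sequence. The last line is the usual polarization against a reference entry.

\begin{algorithm}[H]
\caption{\bf Two-Stage Phase Retrieval with $k$ Anchors\label{alg:main}}
\vspace{2mm}
{\bf Stage 1: Locating the Anchors}
\begin{enumerate}
\item Set $x_1$ to the positive square root of its intensity.
\item For $2\le j\le k$, let $b_{jr}=|x_{j'}+\omega^rx_1+\omega^{-r}x_j|^2$ be the observed values, and set
\[
x_j=\frac1{5x_1}\sum_{r=0}^4\omega^{2r}b_{jr}.
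\]
\end{enumerate}
{\bf Stage 2: Locating the Remaining Entries}
\begin{enumerate}
\setcounter{enumi}{2}
\item For $2\le j\le k$, set
\[
\beta_j=\frac15\sum_{r=0}^4\omega^rb_{jr},\qquad
x_{j'}=\frac{x_1\beta_j-x_j\bar\beta_j}{x_1^2-|x_j|^2}.
\]
\item For $2k\le j\le n$, set
\[
x_j=\frac{|x_j|^2+x_1^2-|x_j-x_1|^2}{2x_1}
+i\,\frac{|x_j|^2+x_1^2-|x_j-ix_1|^2}{2x_1}.
\]
\end{enumerate}
\end{algorithm}

\begin{thm}[Recovery from $3n-k-1$ Measurements]\label{thm:alg}
Let $k\ge1$ and $n\ge2k-1$. The ensemble $\Phi_{n,k}$ recovers the set of signals with
\begin{equation}\label{eq:assumption}
x_1\ne0\qquad\text{and}\qquad|x_j|\ne|x_1|\quad(2\le j\le k).
\end{equation}
Algorithm~\ref{alg:main} reconstructs each such signal with one square root and $O(n)$ arithmetic operations.
\end{thm}

The operation count can be read off the algorithm. For correctness, let $x$ satisfy~\eqref{eq:assumption}, and let $y\in\C^n$ be any signal with $\A(y)=\A(x)$. Since $|y_1|=|x_1|\ne0$, we may rotate $y$ so that $y_1>0$. The next two lemmas show that the algorithm returns $y$. As $x$ itself is one such signal, $y\sim x$, and the theorem follows.

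\begin{lem}[Correctness of Stage 1]\label{lem:stage1}
Stage 1 returns $y_1,\dots,y_k$.
\end{lem}
\begin{proof}
Step 1 returns $y_1$. Expanding the square gives
\begin{equation}\label{eq:expand}
b_{jr}=|y_{j'}|^2+y_1^2+|y_j|^2
+2\Re\Big(\omega^{-r}(y_1y_{j'}+y_j\bar y_{j'})+\omega^{-2r}y_1y_j\Big).
\end{equation}
The frequencies $0,\pm1,\pm2$ are distinct modulo $5$. Hence $\sum_r\omega^{2r}b_{jr}=5y_1y_j$, and Step 2 returns $y_j$.
\end{proof}

\begin{lem}[Correctness of Stage 2]
Stage 2 returns $y_{k+1},\dots,y_n$.
\end{lem}
\begin{proof}
By~\eqref{eq:expand}, $\beta_j=y_1y_{j'}+y_j\bar y_{j'}$. Therefore
\[
y_1\beta_j-y_j\bar\beta_j=(y_1^2-|y_j|^2)\,y_{j'}.
\]
Lemma~\ref{lem:stage1}, applied to both $x$ and $y$, gives $|y_j|=|x_j|$. The factor on the right is thus non-zero by~\eqref{eq:assumption}, which justifies Step 3. Step 4 follows from the identities $|y_j-y_1|^2=|y_j|^2+y_1^2-2y_1\Re y_j$ and $|y_j-iy_1|^2=|y_j|^2+y_1^2-2y_1\Im y_j$.
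\end{proof}

\subsubsection{Remarks}
Theorem~\ref{thm:lower}, which concerns separation, is sharp for every $k\le n$. Measure $x_1$, then $x_j$ and $x_j-x_1$ for $2\le j\le k$, and use the last line of~\eqref{eq:ensemble} for all $j>k$. Once $x_1>0$ is fixed, these $3n-k-1$ intensities determine everything except the signs of $\Im x_2,\dots,\Im x_k$. They therefore separate the signals with $x_1\ne0$ and $\Im(\bar x_1x_j)>0$ for $2\le j\le k$.

Theorem~\ref{thm:alg} gives more: uniqueness among all signals, for almost every value of the anchors. When $k>(n+1)/2$, this stronger guarantee is available from $3n-k$ vectors. Indeed, Finkelstein's $2k$ vectors~\cite[Section 2]{Fin} recover the anchors outside a closed null set, and three measurements then locate each other entry.

\section{Non-Collinearity and Non-Vanishing Assumptions}\label{sec:algebraic}
\subsection{Assumptions Given by Hermitian Forms}
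For $\G_0$, Theorem~\ref{thm:lower} gives only $3n-3$. To close the gap we use the shape of the excluded set. Collinearity of three sensors, equality of two distances, and orthogonality of two edges each say that a Hermitian form vanishes. The next theorem covers all assumptions of this kind.

\begin{thm}[Hermitian and Linear Assumptions]\label{thm:herm}
Let $Q_1,\dots,Q_p$ be non-zero Hermitian forms on $\C^n$, and let $\lambda_1,\dots,\lambda_q$ be non-zero complex linear forms. Let $\G$ be the set where none of them vanishes. Every ensemble that separates $\G$ satisfies
\[
M\ \ge\ 3n-1-\max\left\{1,\left\lfloor\frac{3p+q}2\right\rfloor\right\}.
\]
\end{thm}

The proof rests on a description of the hyperplanes inside a Hermitian quadric.

\begin{lem}[Hyperplanes in a Quadric]\label{lem:quadric}
Let $Q$ be a non-zero Hermitian form on a finite-dimensional complex space $U$. As $\ell$ ranges over the non-zero linear forms such that $Q$ vanishes on $\ker\ell$, the functions $|\ell|^2$ span a real space of dimension at most three.
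\end{lem}
\begin{proof}
Fix one such form $a$, if there is any, and use it as the first coordinate. By polarization, the matrix of $Q$ is zero outside its first row and column. Hence $Q=\Im(\bar ab)$ for some linear form $b$.

If $b$ is a multiple of $a$, then $Q$ is a non-zero multiple of $|a|^2$. Every $\ell$ in question is then proportional to $a$.

Otherwise $(a,b)$ maps $U$ onto $\C^2$. The image of $\ker\ell$ has codimension at most one, and $\Im(\bar z_1z_2)$ vanishes on it. It is therefore a complex line spanned by a real vector. Thus $\ell$ is a complex multiple of $\alpha a+\beta b$ with $\alpha,\beta\in\R$, and $|\ell|^2$ lies in the span of $|a|^2$, $|b|^2$, and $\Re(\bar ab)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:herm}]
Among the non-zero flats that meet $\G$, choose one, $U$, of least dimension $k$. Such flats exist because $\C^n$ is one. By Lemma~\ref{lem:flat}, it suffices to show that $k\ge2$ implies $2k\le3p+q$.

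No $Q_j$ or $\lambda_j$ vanishes identically on $U$. Let $\ell$ be a form of the ensemble that is non-zero on $U$. Then $U\cap\ker\ell$ is a flat of dimension $k-1\ge1$, so it misses $\G$. The real polynomial $\prod_jQ_j\prod_j|\lambda_j|^2$ vanishes on this vector space, and hence so does one of its factors. If that factor is $|\lambda_j|^2$, then $\ell$ is proportional to $\lambda_j$ on $U$. If it is $Q_j$, then Lemma~\ref{lem:quadric} applies to the restriction of $Q_j$ to $U$.

It follows that the functions $|\ell_m|^2$, restricted to $U$, span a real space of dimension at most $3p+q$. Choose a basis among them. The chosen intensities determine all the others on $U$, so the corresponding forms separate $U\cap\G$. Lemma~\ref{lem:ae}, applied in $U$ with $Z=U\setminus\G$, gives $3p+q\ge2k$.
\end{proof}

\begin{cor}[Optimality of $3n-2$]\label{cor:main}
The following statements hold both for separation and for recovery.
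\begin{enumerate}
\item[(i)] For $n\ge2$, the smallest ensemble for $\G_0$ has exactly $3n-2$ vectors.
\item[(ii)] For $n\ge3$, the smallest ensemble for $\G_0\cap\{x_2\ne ix_1\}$ has exactly $3n-3$ vectors. No non-empty open condition on $(x_1,x_2)$ allows fewer.
\item[(iii)] For $n\ge2$, every ensemble for the set of signals without zero entries has at least $\lceil5n/2\rceil-1$ vectors.
\end{enumerate}
\end{cor}
\begin{proof}
The lower bound in (i) is Theorem~\ref{thm:herm} with $(p,q)=(1,0)$. The ensemble of~\cite{NYCS} attains it.

The lower bounds in (ii) are Theorem~\ref{thm:lower} with $k=2$. For the upper bound, replace the first two coordinates by $\tilde x_1=x_1+ix_2$ and $\tilde x_2=x_1-ix_2$. Then
\[
|\tilde x_2|^2-|\tilde x_1|^2=4\Im(\bar x_1x_2),
\]
and $\tilde x_1=0$ exactly when $x_2=ix_1$. Now apply Theorem~\ref{thm:alg} with $k=2$.

Part (iii) is Theorem~\ref{thm:herm} with $(p,q)=(0,n)$.
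\end{proof}

\subsection{Assumptions Given by a Complex Polynomial}
Many recovery guarantees require that certain entries, Fourier coefficients, or resultants be non-zero. Each has the form $P(x)\ne0$ for a polynomial $P\in\C[x_1,\dots,x_n]$, in which no conjugates occur. We let $P$ have any degree and depend on the ensemble.

\begin{thm}[A Threshold at $3n-2$]\label{thm:poly}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] If $M\ge3n-2$, then a generic ensemble recovers $\{P\ne0\}$ for some non-zero $P$.
\item[(ii)] If $M\le3n-3$, then a generic ensemble separates $\{P\ne0\}$ for no non-zero $P$.
\item[(iii)] The conclusion of (ii) also holds for every ensemble with $M\le3n-3$ that contains $e_1,\dots,e_n$ and whose other vectors have at most two non-zero entries.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $\mathcal H$ be the set of indefinite Hermitian matrices of rank two and unit Frobenius norm. It is semialgebraic of real dimension $4n-5$. Put
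\[
\mathcal H_\Phi=\{X\in\mathcal H:\phi_m^HX\phi_m=0\text{ for all }m\}.
\]
For fixed $X$, each equation confines $\phi_m$ to a set of real dimension at most $2n-1$. The pairs $(X,\Phi)$ with $X\in\mathcal H_\Phi$ therefore form a set of dimension at most $4n-5+M(2n-1)$. For generic $\Phi$, it follows that
\[
\dim\mathcal H_\Phi\le4n-5-M\le n-3,
\]
where a negative dimension means that the set is empty.

The Hermitian matrices are a real form of $\C^{n\times n}$. Hence the complex Zariski closure of $\mathcal H_\Phi$ has complex dimension at most $n-3$. All its matrices have rank at most two, so the union of their ranges is a constructible set of complex dimension at most $n-1$. Choose a non-zero $P$ that vanishes on this union.

Suppose that $\A(x)=\A(y)$ and $x\not\sim y$. A generic $\Phi$ spans $\C^n$, which forces $x$ and $y$ to be linearly independent. A positive multiple of $xx^H-yy^H$ then lies in $\mathcal H_\Phi$, and its range contains $x$. Thus $P(x)=0$.

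\medskip
(ii) Adding vectors preserves separation, so by Fubini's theorem we may take $M=3n-3$. Generically, the first $n$ forms are a basis, and we use them as coordinates. Write the other $2n-3$ forms as $c_mx_1+\mu_m(x_2,\dots,x_n)$, and define
\[
T:\C^{n-1}\to\R^{2n-3},\qquad (Tv)_m=\Re\big(\bar c_m\mu_m(v)\big).
\]
For $c_m\ne0$, the map $\mu_m\mapsto\Re(\bar c_m\mu_m)$ is a real-linear isomorphism onto the space of real linear forms. Hence, generically, $T$ is onto and its kernel is spanned over $\R$ by a vector $v^0$ with no zero entry. We show that these two properties suffice.

For $\tau\in\R^{n-1}$ and $v\in\C^{n-1}$, both indexed by $2,\dots,n$, put
\[
u=(1,i\tau_2v_2,\dots,i\tau_nv_n),\qquad w=(0,v_2,\dots,v_n).
\]
The first $n$ components of $R_uw$ vanish identically. The others form a real polynomial map $h(\tau,v)$ with $h(0,v)=Tv$. Restrict $v$ to a real affine hyperplane through $v^0$ transversal to $\ker T$. The implicit function theorem gives a real-analytic map $v(\tau)$, defined near $0$, with $v(0)=v^0$ and $h(\tau,v(\tau))=0$. The corresponding $w$ is not a multiple of $u$. Therefore $(1,\gamma(\tau))$ is singular for all small real $\tau$, where $\gamma_j(\tau)=i\tau_jv_j(\tau)$.

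Suppose that $\Phi$ separates $\{P\ne0\}$. By Lemma~\ref{lem:avg}, $P$ vanishes on all singular signals. These are closed under non-zero complex scaling, so each homogeneous component $P'$ of $P$ vanishes on them too. Extend $\gamma$ holomorphically to a neighborhood of $0$ in $\C^{n-1}$. The holomorphic function $P'(1,\gamma(\tau))$ vanishes for real $\tau$, and hence identically. The Jacobian of $\gamma$ at $0$ is the invertible matrix $\operatorname{diag}(iv^0_j)$. Thus $P'(1,\cdot)$ vanishes on an open set, and $P'=0$. We conclude that $P=0$.

\medskip
(iii) Suppose that $\Phi$ separates $\{P\ne0\}$ with $P\ne0$. Take an integer $K>\deg P$ and put $r_j=t^{K^j}$. For large $t$, one monomial of $P$ exceeds the sum of the others in modulus on the torus $\{x:|x_j|=r_j\text{ for all }j\}$. So $P$ has no zero on this torus.

Draw an edge $jl$ for each form $\alpha x_j+\beta x_l$ of the ensemble with $j\ne l$ and $\alpha\beta\ne0$. The graph is connected, since otherwise the entries in one component could be rotated without changing any intensity. Fix a spanning tree. Working outward from a root, choose $u$ on the torus so that $\alpha u_j$ and $\beta u_l$ have the same argument on every tree edge.

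For such an edge, $\alpha u_j+\beta u_l$ is a real multiple of each summand. Its component of $R_uw$ is therefore a fixed real combination of $\Re(\bar u_jw_j)$ and $\Re(\bar u_lw_l)$, which are the components belonging to $e_j$ and $e_l$. Hence $R_u$ has rank at most $M-(n-1)\le2n-2$, contradicting Lemma~\ref{lem:avg}.
\end{proof}

\section{Adaptive Sensor Network Localization}\label{sec:adaptive}
So far, the ensemble was fixed and its vectors were arbitrary. We now restrict the vectors to the distance measurements $e_j$ and $e_j-e_l$ of~\cite{NYCS}, but allow unlimited adaptivity and any dimension.

A \emph{configuration} is a list $x_1,\dots,x_n\in\R^d$, together with $x_0=0$. Points may coincide. A \emph{query} returns $\|x_j-x_l\|$ for a chosen pair $0\le j<l\le n$. A \emph{localization algorithm} is a deterministic procedure that chooses each query from the previous answers and, on every configuration, outputs that configuration up to an orthogonal map. A configuration is \emph{$s$-sparse} if at most $s$ of its points are non-zero. As in~\cite{NYCS}, sparsity is not promised to the algorithm.

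\begin{thm}[Optimality of Lateration]\label{thm:adaptive}
Let $1\le d\le s\le n$. Every localization algorithm makes at least
\begin{equation}\label{eq:count}
n+ds-\binom{d+1}2
\end{equation}
queries on some $s$-sparse configuration. There is one localization algorithm that, for every such $s$, makes at most this many on all $s$-sparse configurations.
\end{thm}

The lower bound uses a coloring adversary, as in partition learning~\cite{LM}, and the edge count for uniquely colorable graphs~\cite{SXu}. These account for about $ds$ queries. The remaining ones are forced by reflections.

\begin{proof}
\emph{Upper bound.} Query all $n$ distances to the origin. Process the non-zero points in order, keeping a list of linearly independent anchors, initially empty. Query each point against all current anchors. This gives its inner products with them, and hence its projection onto their span. Comparing norms tells whether the point lies in that span. If it does, it is a known combination of the anchors. Otherwise it becomes a new anchor. At the end, the whole Gram matrix is known. The number of queries is at most $n+\sum_{j=1}^s\min\{j-1,d\}$, which equals~\eqref{eq:count}.

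\medskip
\emph{The adversary.} We may assume that no query is repeated. Let $v_0=0,v_1,\dots,v_d$ be the vertices of a regular simplex with unit edges. Put $S=\{0,\dots,s\}$. Let $\rho(j)=j$ for $j\le s$, and $\rho(j)=0$ for $j>s$.

A coloring of $S$ uses colors from $\{0,\dots,d\}$. After renaming the colors so that $c(0)=0$, a coloring $c$ defines the $s$-sparse configuration $x^c_j=v_{c(\rho(j))}$. Its distances depend only on the partition of $S$ into color classes.

The adversary maintains a graph $H$ on $S$, initially without edges. Suppose that the pair $j,l$ is queried. If some proper coloring of $H$ gives different colors to $\rho(j)$ and $\rho(l)$, the adversary answers $1$ and joins these two vertices. Otherwise it answers $0$. By induction, $H$ always has a proper coloring, and $x^c$ agrees with all answers for \emph{every} proper coloring $c$.

Consider the moment when the algorithm stops, and fix a proper coloring $c$ of the final graph. The exchange is the run of the algorithm on $x^c$. Every configuration that agrees with the answers produces the same output, so it must have the same pairwise distances as $x^c$. In particular, all proper colorings of $H$ induce the same partition.

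\medskip
\emph{Counting the answers $1$.} All $d+1$ colors occur. Otherwise, since $|S|\ge d+1$, some class has two vertices, and giving one of them an unused color changes the partition.

Let the classes have sizes $t_0,\dots,t_d$. The union of any two classes induces a connected subgraph of $H$. If it did not, exchanging the two colors on one component would change the partition. Thus $H$ has at least
\[
\sum_{a<b}(t_a+t_b-1)=d(s+1)-\binom{d+1}2
\]
edges. Each edge came from a different query with answer $1$.

\medskip
\emph{Counting the answers $0$.} Let $C_a=\{j:0\le j\le n,\ x^c_j=v_a\}$. Every query inside $C_a$ was answered $0$. We claim that these queries connect $C_a$.

Suppose not, and choose a component $C\subsetneq C_a$ that does not contain the index $0$. Reflect the points indexed by $C$ in the affine hyperplane through the $d$ vertices $v_b$, $b\ne a$. Any query with exactly one end in $C$ has its other end on this hyperplane, so all answers are preserved. However, the distances between $C$ and $C_a\setminus C$ become positive. This contradiction proves the claim.

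Hence at least $\sum_a(|C_a|-1)=n-d$ queries were answered $0$. Adding the two counts gives~\eqref{eq:count}.
\end{proof}

\subsection{Remarks}
For $d=1$, the count is $n+s-1$, which is that of Algorithm 1 in~\cite{NYCS}. For $d=2$, it is $n+2s-3$, which is that of their Algorithm 2. Distances determine a complex signal only up to phase and conjugation, and their Algorithm 3 spends one further measurement to remove the conjugation.

The proof uses coincident sensors, but this is immaterial at finite precision. Take $s=n$, and allow each answer an adversarial error of at most $\sigma$, where $\sigma>0$ is arbitrary. Require only that the algorithm estimate all distances to within $1/3$, and only on a dense set of configurations, such as those in general position. The lower bound still holds.

To see this, suppose that fewer queries are made. The proof then produces two configurations that agree with all answers, while some distance is $0$ in one and at least $1$ in the other. (The reflection moves a point by $\sqrt{2(d+1)/d}>1$.) Sufficiently small perturbations move both into the dense set and keep every answer within $\sigma$. No estimate is accurate for both.

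\section{Conclusion}\label{sec:conclusion}
The $3n-2$ measurements of~\cite{NYCS} are the fewest that a fixed ensemble can use under their non-collinearity assumption. Their distance counts for sparse signals are also optimal among deterministic adaptive algorithms that localize all configurations. Stronger assumptions do help, but an open assumption on $k$ entries never brings a fixed ensemble below $3n-k-1$ vectors.

Two questions remain open. For $(n+1)/2<k<n$, recovery for almost every value of the anchors takes either $3n-k-1$ or $3n-k$ vectors, and we do not know which. We also do not know whether Theorem~\ref{thm:poly}(ii) holds for every ensemble. For $P=x_1\cdots x_n$, our results place the minimum between $\lceil5n/2\rceil-1$ and $3n-2$.

\end{document}
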